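\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\had}[1]{^{\circ #1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{The number of scenarios needed for exact moment matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard task in scenario generation is to reproduce the mean, the
covariance matrix, and the marginal third and fourth moments of \(n\)
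variables. Closed form generators do so with a number of scenarios linear in
\(n\), but their weights can be negative even when some distribution attains
the targets, while the classical guarantee of valid probabilities needs about
\(n^2/2\) scenarios. We determine, up to one logarithmic factor, the worst
case tradeoff between the number of scenarios and the room available in the
kurtosis. Take any attainable target with a positive definite covariance
matrix and multiply its fourth moments by \(1+\eps\), where \(0<\eps\le1\). We
prove that \(O((n/\eps)\log(2/\eps))\) scenarios with positive probabilities
then match all the moments exactly, and that \(O(n/\eps)\) suffice when the
skewness is zero. The constants do not depend on the correlations, the
skewness, or the kurtosis. A target whose fourth moments could be divided by
\(1+\eps\) without losing attainability is therefore matched with no
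modification. Conversely, some targets with zero skewness need at least a
constant multiple of \(\min\{n/\eps,n^2\}\) scenarios, wherever these are
placed, so this is the exact order for zero skewness. Given a sample with the
attainable moments, the scenarios can be computed in expected polynomial time
in exact real arithmetic.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Every scenario adds a copy of the recourse problem to a stochastic program, so
a scenario generator should reproduce the trusted statistics with as few
points as it can. Since \citet{hoylandwallace2001}, the usual statistics have
been the mean, the covariance matrix, and the skewness and kurtosis of each
marginal. If some distribution on \(\R^n\) has these moments, Richter's theorem
provides one with at most \((n^2+7n+2)/2\) atoms. The generalised unscented
transform of \citet{genut}, hereafter GenUT, uses only \(2n+1\) points, but its
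weights need not be probabilities.

\citet{contreras2026} showed that a rotation of the covariance factor often
repairs these weights, and found a valid rotation on each of 207 datasets. He
also exhibited an attainable two asset target for which every rotation fails.
Two remedies remain in such a case. One can use more scenarios, or one can
raise the kurtosis, as higher order filters do. This paper asks how much of
each remedy is needed when the scenarios may be placed anywhere and the only
assumption on the target is that it is attainable.

To see the size of the gap, take one hundred assets. A nonsingular covariance
matrix forces at least \(101\) scenarios, GenUT proposes \(201\), and Richter's
theorem guarantees \(5351\). Since each scenario contributes \(101\) unknowns, a
count of degrees of freedom suggests that the lower end of this range is the
right one. We show that the count can be wrong by a factor of order \(n\), and
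that a small amount of room in the kurtosis restores linear growth.

We obtain three main results, all for positive definite covariance matrices
and \(0<\eps\le1\). First, every attainable target is matched exactly by
\(O((n/\eps)\log(2/\eps))\) scenarios once its fourth moments are multiplied by
\(1+\eps\), and by \(O(n/\eps)\) scenarios if its skewness is zero. The mean,
the covariance, and the third moments are left unchanged. In particular, a ten
percent increase in kurtosis always makes \(O(n)\) scenarios sufficient, however
skewed or strongly correlated the variables are. Second, some targets with zero
skewness need at least a constant multiple of \(\min\{n/\eps,n^2\}\) scenarios.
This settles the order for zero skewness and leaves a factor \(\log(2/\eps)\)
in general. Third, the construction takes expected polynomial time in exact
real arithmetic when it starts from a sample with the attainable moments. The
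constants in the proofs are large, so the results describe orders of growth and
do not improve the count for one hundred assets.

The construction repeatedly deletes a fixed fraction of the current \(N\)
scenarios. Reweighting alone would disturb the covariance by a relative amount
of order \(\sqrt{n/N}\), which leads to \(n/\eps^2\) scenarios. We cancel this
error by moving the other scenarios slightly, and we choose the new weights so
that the combined operation has no first order effect on any marginal moment.
What remains is of order \(n/N\), up to the logarithm. Skewness creates the main
difficulty, because it may be carried by rare scenarios that are very sensitive
to a move. We protect them by compensating for each scenario only through
scenarios that are at least as probable.

Section~\ref{sec:literature} discusses earlier work.
Section~\ref{sec:setting} states the results, proves the upper bounds, and ends
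with the resulting method. Section~\ref{sec:lower} proves the lower bound and
Section~\ref{sec:conclusion} concludes. The auxiliary lemmas and the bound on
the running time are proved in \ref{app:proofs}.

\section{Related literature}\label{sec:literature}

\citet{hoylandwallace2001} fit scenarios to moments by nonlinear optimisation
and choose their number by counting degrees of freedom. The heuristic of
\citet{hkw2003} also moves scenarios to correct their correlations, but it has
no guarantee of convergence. Column generation matches moments exactly with
about one scenario per condition \citep{mehrotrapapp2013}. For the moments
considered here, \citet{minnozzi2026} record the lower bound \(n+1\) and the
quadratic upper bound, and they search numerically between the two by removing
points and relocating the others. The least number of atoms is known as the
Carath\'eodory number in the truncated moment problem, where the available
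bounds concern the whole moment cone or its algebraic structure
\citep{didio2017,didio2019}.

Among closed form generators, \citet{prd2015} match the averages of the
marginal third and fourth moments, and \citet{cbh2018} determine when their
probabilities are valid. The closest work to ours is that of
\citet{contreras2026}, who characterises the feasibility of GenUT for a fixed
factor, proves existence results for two assets, and explains why the
estimator of \citet{house2021} needs a kurtosis of order \(n\). His observation
that diffuse factors consume little kurtosis is used in our completion step.

Our main tool comes from spectral sparsification. \citet{bss2012} approximate a
sum of rank one matrices within a factor \(1\pm\eps\) by reweighting
\(O(n/\eps^2)\) of its terms, and \citet{reis2020} obtain this bound by partial
colouring. Linear constraints on the weights can be kept exactly
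\citep{jrt2024,lwz2024,friedland2026}. Theorem 1.2 of \citet{lwz2024}, combined
with Proposition~\ref{prop:complete} below, already gives \(O(n/\eps^2)\)
scenarios, although we have not seen this consequence stated. We regard that
bound as the benchmark. The new points are the passage from \(\eps^{-2}\) to
\(\eps^{-1}\) and the lower bound showing that this exponent is optimal.

Several ingredients adapt known arguments. Lemma~\ref{lem:balance} follows the
barrier approach to partial colouring of \citet{pesenti2023} and
\citet{lwz2024}, with additional constraints in the \(\ell_4\) norm.
Lemma~\ref{lem:regress} combines the reweighting of leverage scores of
\citet{cohen2015}, the determinant bound for online leverage scores of
\citet{cohen2016}, and column selection in the manner of \citet{bt1987} and
\citet{youssef2014}. Lemma~\ref{lem:rigid} applies the small ball method of
\citet{km2015}.

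\section{Moment matching and the number of scenarios}\label{sec:setting}

A target \((\mu,\Sigma,m_3,m_4)\) consists of a mean \(\mu\in\R^n\), a positive
definite covariance matrix \(\Sigma\), and vectors \(m_3,m_4\) of marginal
central moments. It is attainable if some probability distribution has these
moments. A scenario set is a finitely supported probability distribution, and
it matches the target if it has exactly these moments. We write
\(\sigma_j^2=\Sigma_{jj}\) and \(K_j=m_{4j}/\sigma_j^4\), so that \(K_j\ge1\) for
an attainable target. Inequalities between vectors and the powers \(x\had k\)
are entrywise, \(\preceq\) is the semidefinite order, \(|x|\) is the Euclidean
norm, and \(\|A\|\) is the operator norm. The letters \(C\) and \(c\) denote
positive absolute constants that may change from line to line.

Richter's theorem states that the integrals of \(D\) integrable functions
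against a positive measure are reproduced by a positive measure with at most
\(D\) atoms \citep{richter1957,bayer2006}. Every attainable target is therefore
matched by at most \((n^2+7n+2)/2\) scenarios.

\subsection{The tradeoff between scenarios and kurtosis}

\begin{theorem}\label{thm:upper}
Let \((\mu,\Sigma,m_3,m_4)\) be an attainable target, let \(0<\eps\le1\), and
let \(\tilde m_4\ge(1+\eps)m_4\).
\begin{enumerate}
\item[(a)] The target \((\mu,\Sigma,m_3,\tilde m_4)\) is matched by at most
\(C(n/\eps)\log(2/\eps)\) scenarios.
\item[(b)] If \(m_3=0\), it is matched by at most \(Cn/\eps\) scenarios that are
symmetric about \(\mu\).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every \(n\) and \(0<\eps\le1\) there is an attainable target with \(\mu=0\),
\(m_3=0\), and \(\sigma_j=K_j=1\) for all \(j\), with the following property.
Every distribution with mean zero, the target covariance, and marginal fourth
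moments at most \(1+\eps\) has at least \(c\min\{n/\eps,n^2\}\) support points.
\end{theorem}

Let \(\mathcal N(n,\eps)\) be the least number of scenarios that suffices to
match \((\mu,\Sigma,m_3,(1+\eps)m_4)\) for every attainable target
\((\mu,\Sigma,m_3,m_4)\) in dimension \(n\). Define \(\mathcal N_0(n,\eps)\) in
the same way for targets with \(m_3=0\). The raised target is attainable by
Theorem~\ref{thm:upper}, so Richter's bound applies to it, and the two theorems
give the following summary.

\begin{corollary}\label{cor:order}
For every \(n\) and \(0<\eps\le1\),
\begin{gather*}
  c\min\{n/\eps,n^2\}\le\mathcal N_0(n,\eps)\le C\min\{n/\eps,n^2\},\\
  \mathcal N_0(n,\eps)\le\mathcal N(n,\eps)
  \le C\min\{(n/\eps)\log(2/\eps),n^2\}.
\end{gather*}
\end{corollary}

The upper bound can also be used without changing any moment. We say that a
target has margin \(\eps\) if it becomes an attainable target when \(m_4\) is
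replaced by some \(m_4'\le m_4/(1+\eps)\). Every target in the interior of the
attainable set has a positive margin.

\begin{corollary}\label{cor:margin}
A target with margin \(\eps\in(0,1]\) is matched by at most
\(C(n/\eps)\log(2/\eps)\) scenarios, and by at most \(Cn/\eps\) if \(m_3=0\).
\end{corollary}

\begin{remark}
Suppose that each variable is the sum of an arbitrary systematic term with
finite fourth moment and a Gaussian noise that is independent of everything
else and accounts for a fraction at least \(\lambda>0\) of its variance.
Replacing each noise by a symmetric two point variable of the same variance
preserves \(\mu\), \(\Sigma\), and \(m_3\), and lowers every \(K_j\) by at least
\(2\lambda^2\). The moments of such a factor model therefore have margin
\(2\lambda^2/\max_jK_j\), whatever the dimension.
\end{remark}

\subsection{A completion principle}\label{sec:complete}

For the rest of this section we fix an attainable target and translate it so
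that \(\mu=0\). A measure means a finitely supported positive measure
\(\nu=\sum_ip_i\delta_{x_i}\), whose mass need not be one. We write
\[
  m_0(\nu)=\sum_ip_i,\qquad
  m_k(\nu)=\sum_ip_ix_i\had k,\qquad
  \Gamma(\nu)=\sum_ip_ix_ix_i^\top.
\]
The size \(\|\nu\|\) is the least \(t\ge0\) such that
\[
  m_0(\nu)\le t,\qquad \Gamma(\nu)\preceq t\Sigma,\qquad m_4(\nu)\le t\,m_4.
\]
We call \(\nu\) admissible if \(m_1(\nu)=0\), \(m_3(\nu)=m_3\), and
\(m_2(\nu)\ge\sigma\had2\). A matching scenario set is admissible and has size
one. The next result shows that an admissible measure of slightly larger size
is almost as useful.

\begin{proposition}\label{prop:complete}
Let \(0<\eps\le1\) and \(\tilde m_4\ge(1+\eps)m_4\). If \(\nu\) is admissible,
has \(N\) atoms, and satisfies \(\|\nu\|\le1+\eps/100\), then
\((0,\Sigma,m_3,\tilde m_4)\) is matched by at most \(N+4n+1\) scenarios. They
are symmetric if \(\nu\) is symmetric.
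\end{proposition}

\begin{proof}
Put \(\eta=\eps/100\), \(s=1+2\eta\), and \(\pi=1-1/s\le2\eta\). The measure
\(\nu_1=\sum_is^{-3}p_i\delta_{sx_i}\) has first moments zero, third moments
\(m_3\), mass at most \(s^{-2}\), and fourth moments at most \(s^2m_4\). The
matrix \(\Sigma-\Gamma(\nu_1)=\Sigma-\Gamma(\nu)/s\) is positive definite, and
its \(j\)th diagonal entry is at most \(\pi\sigma_j^2\). Choose \(\gamma>0\) so
small that
\[
  D=\Sigma-\Gamma(\nu_1)-\gamma\diag(\sigma\had2)\succeq0,\qquad
  2n\gamma^2/\eps\le s^{-1}-s^{-2}.
\]

We first find a diffuse factor of \(D\). If \(q\) is uniform on the unit sphere,
then \(\E[q_1^4]=3/(n(n+2))\) and \(\E[q_1^8]\le105/n^4\), and for \(n\ge2\) we
have \(\E[q_1^4q_2^4]=9/(n(n+2)(n+4)(n+6))\le\E[q_1^4]^2\). Hence
\(n\sum_iq_i^4\) has mean at most \(3\) and variance at most \(105/n\). Let
\(L=D^{1/2}Q\) with \(Q\) a uniformly random orthogonal matrix. By Chebyshev's
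inequality and a union bound over the rows, with probability at least \(1/2\),
\[
  n\sum_iL_{ji}^4\le18D_{jj}^2\qquad(j=1,\ldots,n).
\]
Fix such a factor, and for each column \(L_i\) add weight \(\pi/(2n)\) at both
points \(\pm\sqrt{n/\pi}\,L_i\). These points contribute mass \(\pi\), second
moment matrix \(D\), and fourth moments at most
\(18\pi\sigma\had4\le36\eta\,m_4\).

The fourth moments are now at most \((1+41\eta)m_4\), so the amount \(g_j\)
still missing from \(\tilde m_{4j}\) is at least \(\eps\sigma_j^4/2\). For each
\(j\), add weight \(\gamma^2\sigma_j^4/(2g_j)\) at both points
\(\pm\sqrt{g_j/(\gamma\sigma_j^2)}\,e_j\), where \(e_j\) is the \(j\)th
coordinate vector. This pair contributes variance \(\gamma\sigma_j^2\) and
fourth moment \(g_j\). All the moments now equal their targets, and the total
mass is at most \(s^{-2}+\pi+2n\gamma^2/\eps\le1\). The remaining probability is
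placed at zero.
\end{proof}

It therefore suffices to reduce the number of atoms of an admissible measure
while keeping its size close to one.

\subsection{Removing scenarios by reweighting}

We change a weight \(p_l\) to \((1+\xi_l)p_l\) with \(|\xi_l|\le1\), so that
\(\xi_l=-1\) deletes the atom. The following lemma deletes many atoms at once.

\begin{lemma}\label{lem:balance}
Let \(z_1,\ldots,z_M\) be vectors with \(\sum_lz_lz_l^\top\preceq I\) and
\(\sum_l|z_l|^2\le d\), where \(1\le d\le M\). Let \(T_1,\ldots,T_k\), with
\(k\ge1\), be matrices with \(M\) columns such that
\(\sum_i(\sum_l(T_j)_{il}^2)^2\le1\) for every \(j\). Let \(V\) be a subspace of
\(\R^M\) with \(k+\operatorname{codim}V\le M/8\). Then some
\(\xi\in V\cap[-1,1]^M\) has at least \(M/4\) entries equal to \(-1\) and
satisfies
\[
  \Big\|\sum_l\xi_lz_lz_l^\top\Big\|\le305\sqrt{d/M},\qquad
  \max_j\|T_j\xi\|_4^2\le305.
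\]
\end{lemma}

The bound depends on the trace \(d\) and not on the dimension of the vectors,
which will be large in our main application. Iterating the lemma gives a coarse
reduction, which is also a case of Theorem 1.2 of \citet{lwz2024}.

\begin{lemma}\label{lem:coarse}
For every measure \(\rho\) on \(\R^n\) there is a measure \(\rho'\) with at most
\(Cn\) atoms such that \(m_k(\rho')=m_k(\rho)\) for \(k=0,\ldots,4\) and
\(\Gamma(\rho')\preceq2\Gamma(\rho)\).
\end{lemma}

\subsection{Moving the remaining scenarios}\label{sec:move}

To cancel the covariance error caused by reweighting, we first express some
atoms approximately as combinations of the others.

\begin{lemma}\label{lem:regress}
Let \(y_1,\ldots,y_N\in\R^n\) satisfy \(\sum_iy_iy_i^\top\preceq I\), where
\(N/n\) exceeds a sufficiently large absolute constant. Consider either of the
choices
\[
  \text{\textup{(i)}}\quad\tau=\frac{4n}N\log\Big(1+\frac Nn\Big),\qquad\qquad
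  \text{\textup{(ii)}}\quad\tau=\frac{4n}N.
\]
There are a set \(J\) of at least \(N/1200\) indices, a matrix
\(A=(a_{il})_{i\notin J,\,l\in J}\), and vectors \(r_l\) such that
\[
  y_l=\sum_{i\notin J}a_{il}y_i+r_l\quad(l\in J),\qquad
  \sum_{l\in J}r_lr_l^\top\preceq2\tau I,\qquad \|A\|\le1,
\]
and every row and column of \(A\) has squared norm at most \(4\tau\). In case
\textup{(i)} we may also require that \(a_{il}=0\) whenever \(i>l\).
\end{lemma}

The logarithm in Theorem~\ref{thm:upper}(a) is the cost of this last
requirement, under which each vector is expressed through its predecessors.

Now let \(\nu=\sum_{i=1}^Np_i\delta_{x_i}\) have size at most two, and put
\(y_i=\sqrt{p_i}\,x_i\). Apply either case of Lemma~\ref{lem:regress} to the
vectors \(\hat y_i=(2\Sigma)^{-1/2}y_i\), call the residuals \(\hat r_l\), and
put \(r_l=(2\Sigma)^{1/2}\hat r_l\). The atoms in \(J\) will be reweighted and
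the others will be moved. For \(\xi\in\R^J\), define the displacements
\begin{equation}\label{eq:h}
  h_i=-\frac12\sum_{l\in J}a_{il}\xi_ly_l\qquad(i\notin J)
\end{equation}
and the resulting second moment matrix
\[
  \Gamma_\xi=\sum_{l\in J}(1+\xi_l)y_ly_l^\top
  +\sum_{i\notin J}(y_i+h_i)(y_i+h_i)^\top.
\]
Since \(\sum_iy_ih_i^\top=-\frac12\sum_l\xi_l(y_l-r_l)y_l^\top\), the leading
terms cancel and
\begin{equation}\label{eq:cancel}
  \Gamma_\xi-\Gamma(\nu)
  =\frac12\sum_{l\in J}\xi_l(r_ly_l^\top+y_lr_l^\top)
  +\sum_{i\notin J}h_ih_i^\top.
\end{equation}
One application of Lemma~\ref{lem:balance} controls both terms, together with
the fourth powers of the displacements.

\begin{lemma}\label{lem:move}
In this setting, let \(N/n\) exceed a sufficiently large absolute constant. Let
\(w_i>0\), for \(i\notin J\), satisfy \(w_i\ge p_l\) whenever \(a_{il}\ne0\), and
let \(V\) be a subspace of \(\R^J\) of codimension at most \(4n+1\). Then some
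\(\xi\in V\cap[-1,1]^J\) has at least \(|J|/4\) entries equal to \(-1\) and
satisfies
\begin{equation}\label{eq:move}
  \Gamma_\xi\preceq\Gamma(\nu)+C\tau\Sigma,\qquad
  \sum_{i\notin J}h_ih_i^\top\preceq C\tau\Sigma,\qquad
  \sum_{i\notin J}\frac{h_i\had4}{w_i}\le C\tau^2m_4.
\end{equation}
\end{lemma}

\begin{proof}
Let \(A_l\) be column \(l\) of \(A\), and stack three blocks into
\[
  z_l=\frac1{\sqrt3}\Big(\hat y_l,\ \frac{\hat r_l}{\sqrt{2\tau}},\ A_l\Big)
  \qquad(l\in J).
\]
For each block the sum of outer products is at most \(I\), so
\(\sum_lz_lz_l^\top\preceq I\). Since \(n\le\tau N/4\le300\tau|J|\), we have
\(\sum_l|z_l|^2\le(2n+4\tau|J|)/3\le d\) with \(d=300\tau|J|\), and
\(1\le d\le|J|\) when \(N/n\) is large. For \(j=1,\ldots,n\), let
\[
  (T_j)_{il}=\frac{a_{il}\,y_{lj}}{(32\tau^2w_im_{4j})^{1/4}}.
\]
The Cauchy Schwarz inequality, the bounds on the rows and columns of \(A\), and
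the assumption on \(w_i\) give
\[
  \sum_i\frac1{w_i}\Big(\sum_la_{il}^2y_{lj}^2\Big)^2
  \le4\tau\sum_{i,l}\frac{a_{il}^2y_{lj}^4}{p_l}
  \le16\tau^2\sum_lp_lx_{lj}^4\le32\tau^2m_{4j}.
\]
Also \(5n+1\le|J|/8\) when \(N/n\) is large, so Lemma~\ref{lem:balance} applies.
Its bound on \(T_j\xi\) is the third inequality in \eqref{eq:move}. Its matrix
bound, restricted to two off diagonal blocks, gives
\[
  \Big\|\sum_l\xi_l\hat r_l\hat y_l^\top\Big\|\le C\tau,\qquad
  \Big\|\sum_l\xi_lA_l\hat y_l^\top\Big\|\le C\sqrt\tau.
\]
Row \(i\) of the second matrix is \(-2h_i^\top(2\Sigma)^{-1/2}\), which proves the
second inequality in \eqref{eq:move}. The first then follows from
\eqref{eq:cancel}.
\end{proof}

The subspace \(V\) is used to remove the first order change in the marginal
moments, which gives the central step of the construction.

\begin{proposition}\label{prop:reduce}
Let \(\nu\) have \(N\) atoms and size at most two, where \(N/n\) exceeds a
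sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] If \(\nu\) is admissible, there is an admissible measure \(\nu'\) with
at most \((1-c)N\) atoms and \(\|\nu'\|\le\|\nu\|+C(n/N)\log(1+N/n)\).
\item[(b)] Whether or not \(\nu\) is admissible, there is a measure \(\nu'\) with
at most \((1-c)N\) atoms such that \(m_2(\nu')\ge m_2(\nu)\) and
\(\|\nu'\|\le\|\nu\|+Cn/N\).
\end{enumerate}
\end{proposition}

\begin{proof}
For part (a), order the atoms so that \(p_1\ge\cdots\ge p_N\) and use case (i) of
Lemma~\ref{lem:regress}. Then \(w_i=p_i\) is allowed in Lemma~\ref{lem:move}. Let
\(\mathcal P\) be the span of the constant function and the monomials \(x_j^k\)
with \(1\le k\le4\), which has dimension \(4n+1\). By \eqref{eq:h}, the equations
\begin{equation}\label{eq:first}
  \sum_{l\in J}\xi_lp_lP(x_l)+\sum_{i\notin J}\sqrt{p_i}\,\nabla P(x_i)^\top h_i=0
  \qquad(P\in\mathcal P)
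\end{equation}
are linear in \(\xi\), and we take \(V\) to be their solution space. With \(\xi\)
from Lemma~\ref{lem:move} and \(v_i=h_i/\sqrt{\tau p_i}\), define
\[
  \nu^*=\sum_{l\in J}(1+\xi_l)p_l\delta_{x_l}
  +\sum_{i\notin J}p_i\delta_{x_i+\sqrt\tau v_i}.
\]
This measure has at most \(N-N/4800\) atoms, and \(\Gamma(\nu^*)=\Gamma_\xi\). By
\eqref{eq:move},
\begin{equation}\label{eq:v}
  \sum_{i\notin J}p_iv_iv_i^\top\preceq C\Sigma,\qquad
  \sum_{i\notin J}p_iv_i\had4\le Cm_4.
\end{equation}

We next represent the remaining error by a measure of small size. Let
\(\ell_{-2},\ldots,\ell_2\) be the Lagrange basis for the nodes \(-2,\ldots,2\),
and put \(\alpha_t=\ell_t(\sqrt\tau)-\ell_t(0)-\sqrt\tau\,\ell_t'(0)\). Then
\(|\alpha_t|\le C\tau\), and every polynomial \(f\) of degree at most four
satisfies \(f(\sqrt\tau)-f(0)-\sqrt\tau f'(0)=\sum_t\alpha_tf(t)\). Applying this
to \(f(t)=P(x_i+tv_i)\) and using \eqref{eq:first}, we obtain
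\begin{equation}\label{eq:remainder}
  \int P\,d\nu^*-\int P\,d\nu
  =\sum_{i\notin J}\sum_{t=-2}^2\alpha_tp_iP(x_i+tv_i)
  \qquad(P\in\mathcal P).
\end{equation}
Let \(\rho\) place weight \(|\alpha_t|p_i\) at
\(-\operatorname{sign}(\alpha_t)(x_i+tv_i)\) for every \(i\notin J\) and every
\(t\). For an odd monomial \(P\in\mathcal P\), the integral \(\int P\,d\rho\) is
the negative of \eqref{eq:remainder}, while for an even one it is at least the
absolute value of \eqref{eq:remainder}. Moreover, \(\|\rho\|\le C\tau\) by
\eqref{eq:v} and \(\|\nu\|\le2\).

Take \(\rho'\) from Lemma~\ref{lem:coarse} and put \(\nu'=\nu^*+\rho'\). Then
\begin{gather*}
  m_k(\nu')=m_k(\nu)\quad(k=1,3),\qquad
  \Gamma(\nu')\preceq\Gamma(\nu)+C\tau\Sigma,\\
  m_k(\nu)\le m_k(\nu')\le m_k(\nu)+2m_k(\rho)\quad(k=0,2,4).
\end{gather*}
Thus \(\nu'\) is admissible and \(\|\nu'\|\le\|\nu\|+C\tau\). It has at most
\(N-N/4800+Cn\le(1-c)N\) atoms when \(N/n\) is large.

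For part (b), the mass is at most two, so at least \(N/2\) atoms have weight at
most \(4/N\). We leave the other atoms untouched and apply case (ii) to these,
so that \(\tau\le8n/N\) and \(w_i=4/N\) is allowed. All sums below run over these
atoms. Put \(q_i=p_i+\tau/N\), and define \(V\) by \(\sum_l\xi_lp_l=0\) together
with
\[
  \sum_{l\in J}\xi_ly_{lj}^2+2\sum_{i\notin J}y_{ij}h_{ij}=0,\qquad
  \sum_{l\in J}\frac{\xi_ly_{lj}^4}{p_l}
  +4\sum_{i\notin J}\frac{y_{ij}^3h_{ij}}{q_i}=0
\]
for \(j=1,\ldots,n\). With \(\xi\) from Lemma~\ref{lem:move}, form \(\nu'\) by giving
weight \((1+\xi_l)p_l\) to \(x_l\) for \(l\in J\), and by replacing each atom
\(i\notin J\) with weight \(q_i\) at \((y_i+h_i)/\sqrt{q_i}\). At least \(N/9600\)
atoms disappear. The mass increases by at most \(\tau\), the second moment matrix
by at most \(C\tau\Sigma\), and the \(j\)th second moment by exactly
\(\sum_ih_{ij}^2\ge0\). For real \(y\) and \(h\), we have
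\((y+h)^4-4y^3h\le y^4+8y^2h^2+3h^4\le(y^2+4h^2)^2\), so the Cauchy Schwarz
inequality gives
\[
  \frac{(y_{ij}+h_{ij})^4-4y_{ij}^3h_{ij}}{p_i+\tau/N}
  \le\frac{y_{ij}^4}{p_i}+\frac{16Nh_{ij}^4}\tau.
\]
Summing over \(i\) and using the last equation defining \(V\), we find that the
\(j\)th fourth moment increases by at most \((16N/\tau)\sum_ih_{ij}^4\). By
\eqref{eq:move}, this is at most \(C\tau m_{4j}\).
\end{proof}

The two parts protect rare scenarios in different ways. Part (b) adds a small
probability to every scenario that it moves. This would alter the third moments
carried by rare scenarios, so part (a) keeps their probabilities and relies on
the ordering.

\subsection{Moment matching by repeated reduction}\label{sec:method}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Richter's theorem, there is an admissible measure of size one. For part (a),
put \(N_*=C_*(n/\eps)\log(2/\eps)\), where \(C_*\) is a large absolute constant,
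and apply Proposition~\ref{prop:reduce}(a) as long as there are more than
\(N_*\) atoms.

The function \(\varphi(x)=x^{-1}\log(1+x)\) is decreasing, and
\(\varphi(\lambda x)\le\lambda^{-1}(1+\log\lambda)\varphi(x)\) for \(\lambda\ge1\)
and \(x\ge2\). After any number of steps, the atom counts at which the
proposition has been applied, read backwards, are at least
\(N_*,(1-c)^{-1}N_*,\ldots\), so the size has increased by at most
\[
  C\sum_{k\ge0}\varphi\big((1-c)^{-k}N_*/n\big)\le C\varphi(N_*/n).
\]
Here \(C\) does not depend on \(C_*\), and the right hand side is at most
\(\eps/100\) for all \(\eps\in(0,1]\) once \(C_*\) is large. In particular, the
size stays below two and every step is allowed. The process ends with an
admissible measure that has at most \(N_*\) atoms and size at most
\(1+\eps/100\), and Proposition~\ref{prop:complete} gives part (a).

For part (b), use Proposition~\ref{prop:reduce}(b) with \(N_*=C_*n/\eps\) and
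\(\varphi(x)=1/x\). The final measure has size at most \(1+\eps/100\) and second
moments at least \(\sigma\had2\). Its average with its reflection through zero
has the same size, has at most \(2N_*\) atoms, and is admissible because
\(m_3=0\). Proposition~\ref{prop:complete} again completes the proof.
\end{proof}

Algorithm~\ref{alg:reduce} collects the steps. When the targets are estimated
from data, the empirical distribution serves as its input.

\begin{algorithm}[!htbp]
\caption{Moment matching by repeated reduction}\label{alg:reduce}
\begin{algorithmic}[1]
\Require a scenario set \(\nu\) matching \((0,\Sigma,m_3,m_4)\), a number
\(\eps\in(0,1]\), and \(\tilde m_4\ge(1+\eps)m_4\)
\State choose part (b) if \(m_3=0\) and part (a) otherwise, and set \(N_*\)
accordingly
\While{\(\nu\) has more than \(N_*\) atoms}
  \State compute \(J\), \(A\), and \(\xi\) from Lemmas~\ref{lem:regress}
  and~\ref{lem:move}
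  \State replace \(\nu\) by the measure \(\nu'\) in the chosen part of
  Proposition~\ref{prop:reduce}
\EndWhile
\State \textbf{if} \(m_3=0\) \textbf{then} average \(\nu\) with its reflection
\State \Return the scenario set of Proposition~\ref{prop:complete}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
Suppose that arithmetic, comparisons, exponentials, logarithms, symmetric
eigendecompositions, and standard normal samples are exact operations. If the
input of Algorithm~\ref{alg:reduce} has \(N\) atoms, the expected number of
operations is bounded by a polynomial in \(N\).
\end{proposition}

An efficient method that starts from the moments alone should not be expected.
When \(m_3=0\) and every \(K_j=1\), attainability amounts to membership of the
correlation matrix in the cut polytope, which is a computationally hard problem
\citep{deza1997}.

\section{The case of two point marginals}\label{sec:lower}

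A standardised variable with kurtosis at most \(1+\eps\) satisfies
\(\E[(X_j^2-1)^2]\le\eps\), so the scenarios must lie near the vertices of a
cube. We use the covariance matrix to confine them also to a subspace that comes
near very few vertices. For \(z\in\R^k\), define
\[
  \psi(z)=(|z|^2-1)^2+2\sum_{a\ne b}z_a^2z_b^2,
\]
which vanishes only at the signed coordinate vectors.

\begin{lemma}\label{lem:rigid}
There is an absolute constant \(C_0\) such that, for all integers \(k\ge1\) and
\(\ell\ge C_0k\), some matrix \(U\in\{-1,1\}^{\ell\times k}\) of rank \(k\)
satisfies
\[
  \frac1\ell\sum_{j=1}^\ell\big((Uz)_j^2-1\big)^2\ge\frac{\psi(z)}{1296}
  \qquad(z\in\R^k).
\]
\end{lemma}

We take two such blocks and correlate them along a regular bipartite graph. An
accurate scenario set must then visit at least half of its edges.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A nonsingular covariance matrix needs \(n+1\) support points. After decreasing
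\(c\), this proves the claim with independent signs as the target when \(n\) is
bounded or \(\eps>1/30000\). Otherwise, put
\[
  \ell=\lfloor n/2\rfloor,\qquad k=\lfloor\ell/C_0\rfloor,\qquad
  d=\min\{k,\lfloor1/(30000\eps)\rfloor\},
\]
so that \(kd/2\ge c\min\{n/\eps,n^2\}\), and take \(U\) from
Lemma~\ref{lem:rigid}. Choose \((a,b)\) uniformly among the \(kd\) pairs in
\(\{1,\ldots,k\}^2\) with \(b-a\in\{0,\ldots,d-1\}\) modulo \(k\), and let \(s\) be
an independent random sign. Define \(X^\circ=s(Ue_a,Ue_b)\), with one further
independent sign appended if \(n\) is odd. This vector is symmetric and has
coordinates \(\pm1\). Let \(\Sigma^\circ\) be its covariance matrix, which is
singular.

Suppose that \(X\) has mean zero, covariance \(\Sigma^\circ\), fourth moments at
most \(1+\eps\), and at most \(kd/2\) support points. Its first two blocks lie in
the range of \(U\), so they equal \(UZ\) and \(UZ'\) for random vectors
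\(Z,Z'\in\R^k\). Since \(U\) has rank \(k\),
\[
  \E[ZZ^\top]=\E[Z'Z'^\top]=I/k,\qquad \E[ZZ'^\top]=\Theta,
\]
where \(\Theta\) has \(kd\) entries equal to \(1/(kd)\) and all others zero.
Lemma~\ref{lem:rigid} gives \(\E[\psi(Z)]\le1296\eps\), and likewise for \(Z'\).

Let \(Z_0\) keep the first coordinate of \(Z\) of largest absolute value and set
the others to zero. Put \(\Delta=Z-Z_0\), and define \(Z_0'\) and \(\Delta'\) in the
same way. We have \(\sum_{a\ne b}Z_a^2Z_b^2\ge|Z|^2|\Delta|^2\), so
\(\psi(Z)\ge|\Delta|^2\) when \(|Z|^2\ge1/2\). In the remaining case,
\(\psi(Z)\ge1/4\ge|\Delta|^2/2\). Hence \(\E[|\Delta|^2]\) and \(\E[|\Delta'|^2]\)
are at most \(2592\eps\). The matrix \(\E[Z_0Z_0^\top]\) is diagonal with entries
at most \(1/k\).

Put \(\Theta_0=\E[Z_0Z_0'^\top]\), so that
\(\Theta-\Theta_0=\E[\Delta Z'^\top]+\E[Z_0\Delta'^\top]\). For random vectors
\(Y\) and \(Y'\), the Cauchy Schwarz inequality applied to each row gives the
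bound \(\|\E[YY'^\top]\|_F^2\le\E[|Y|^2]\,\|\E[Y'Y'^\top]\|\) on the Frobenius
norm. It follows that
\[
  \|\Theta-\Theta_0\|_F^2\le10368\,\eps/k.
\]
On the other hand, each support point contributes to at most one entry of
\(\Theta_0\). At least \(kd/2\) nonzero entries of \(\Theta\) are therefore zero in
\(\Theta_0\), which gives \(\|\Theta-\Theta_0\|_F^2\ge1/(2kd)\). Thus
\(\eps d\ge1/20736\), contrary to the choice of \(d\).

It remains to make the covariance nonsingular. Mixing the law of \(X^\circ\) with
weight \(\eta\in(0,1)\) on independent signs gives an attainable target with
covariance \(\Sigma_\eta=(1-\eta)\Sigma^\circ+\eta I\), zero skewness, and
\(\sigma_j=K_j=1\). Suppose that, along a sequence \(\eta\to0\), there were laws
with mean zero, covariance \(\Sigma_\eta\), fourth moments at most \(1+\eps\), and
at most \(kd/2\) support points. A subsequence converges weakly to a law with at
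most \(kd/2\) support points. The bound on the fourth moments passes to the limit
and makes the first two moments converge, which contradicts what we have just
proved. Hence \(\Sigma_\eta\) has the required property for small \(\eta\).
\end{proof}

Taking \(\eps=1/n\) shows that the order \(n^2\) in Richter's bound is necessary
for unmodified targets. Taking \(\eps\) to be a small constant shows that, in
high dimension, no generator with \(2n+1\) scenarios can match every attainable
target, even after a small fixed relative increase in kurtosis. The failure
found by \citet{contreras2026} for two skewed assets comes from the column
structure of GenUT, whereas this one applies to every scenario set and already
occurs with zero skewness.

\section{Conclusion}\label{sec:conclusion}

The worst case number of scenarios for exact moment matching is controlled by
the room in the kurtosis. For attainable targets with a positive definite
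covariance matrix, any fixed relative increase in the fourth moments makes
\(O(n)\) scenarios sufficient, while order \(n^2\) can be necessary without it.
Between these extremes, an increase by a factor \(1+\eps\) leads to the order
\(\min\{n/\eps,n^2\}\) for zero skewness, and to the same order up to a factor
\(\log(2/\eps)\) in general.

We do not know whether skewness makes this logarithm necessary. The lower bound
uses nearly singular covariance matrices and kurtosis close to one, so smaller
sets may exist for particular classes of targets. The scenarios may also leave
the support of the original distribution, and we have not tested the method
numerically.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Reweighting}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
We may assume that the vectors lie in a space of dimension at most \(M\). Put
\(\delta=\sqrt{d/M}\le1\) and \(W=\frac12(\sum_lz_lz_l^\top+\delta^2I)\), so that
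\[
  \tfrac12\delta^2I\preceq W\preceq I,\qquad \tr W\le d,\qquad
  \sum_lz_lz_l^\top\preceq2W.
\]
Write \(X(\xi)=\sum_l\xi_lz_lz_l^\top\) and, for \(u>\|X(\xi)\|\), write
\(R_\pm=(uI\pm X(\xi))^{-1}\). With \(\beta=1+\log k\), let
\[
  f_j(\xi)=\big(1+\|T_j\xi\|_4^4\big)^{1/2},\qquad
  f(\xi)=\frac1\beta\log\sum_je^{\beta f_j(\xi)}.
\]
Each \(f_j\) is smooth and convex, being the squared \(\ell_4\) norm of
\((1,T_j\xi)\). If \(\kappa_i=\sum_l(T_j)_{il}^2\), its Laplacian is at most
\(6\sum_i\kappa_i(T_j\xi)_i^2/f_j(\xi)\le6\), by the Cauchy Schwarz inequality
and \(\sum_i\kappa_i^2\le1\). For \(\xi\in V\cap[-1,1]^M\) and \(u>\|X(\xi)\|\),
define
\[
  \Phi(\xi,u)=\frac u\delta+\frac1{\delta M}\sum_\pm\tr(WR_\pm)+f(\xi)
  -\frac{300}M|\xi|^2.
\]
We have \(\Phi(0,\delta)\le5\). The first three terms are positive and the last
is at least \(-300\), so on the set where \(\Phi\le5\),
\begin{equation}\label{eq:level}
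  \|X(\xi)\|<u\le305\delta,\qquad f_j(\xi)\le305,\qquad
  \|R_\pm\|\le610M/\delta.
\end{equation}
This set is therefore compact, and \(\Phi\) has a minimiser in it.

Call an index free if \(|\xi_l|<1\). We claim that if more than \(M/2\) indices
are free and
\begin{equation}\label{eq:trace}
  \sum_\pm\tr(WR_\pm^2)\le2M,
\end{equation}
then there is a unit vector \(\zeta\in V\), supported on the free indices, for
which the coefficient of \(t^2\) in the expansion of \(\Phi(\xi+t\zeta,u)\) is at
most \(-20/M\).

Put \(\alpha_l=\sum_\pm z_l^\top R_\pm z_l\) and
\(\gamma_l=\sum_\pm z_l^\top R_\pm WR_\pm z_l\). By \eqref{eq:trace} and the
Cauchy Schwarz inequality,
\[
  \sum_l\alpha_l\le2\sum_\pm\tr(WR_\pm)\le2\sqrt{2d\cdot2M}=4\delta M,\qquad
  \sum_l\gamma_l\le2M.
\]
The set \(\mathcal I\) of free indices with \(\alpha_l\le16\delta\) therefore has
more than \(M/4\) elements. Let \(\lambda_j=e^{\beta f_j}/\sum_ie^{\beta f_i}\), and
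consider the quadratic form
\[
  Q(\zeta)=\frac1{\delta M}\sum_\pm
  \big\|R_\pm^{1/2}X(\zeta)R_\pm W^{1/2}\big\|_F^2
  +\frac12\sum_j\lambda_j\,\zeta^\top\nabla^2f_j(\xi)\,\zeta.
\]
It is positive semidefinite, and its trace on \(\R^{\mathcal I}\) is at most
\((\delta M)^{-1}\sum_{l\in\mathcal I}\alpha_l\gamma_l+3\le35\). The vectors in
\(V\) that are supported on \(\mathcal I\) and orthogonal to every
\(\nabla f_j(\xi)\) form a subspace of dimension greater than \(M/8\), so one of
its unit vectors has \(Q(\zeta)\le280/M\). For this vector, the coefficient of
\(t^2\) is \(Q(\zeta)-300/M\), which proves the claim.

At a minimiser, the derivative
\(\partial_u\Phi=\delta^{-1}(1-M^{-1}\sum_\pm\tr(WR_\pm^2))\) vanishes, so
\eqref{eq:trace} holds. By the claim, at least \(M/2\) entries of \(\xi\) equal
\(\pm1\). After replacing \(\xi\) by \(-\xi\) if necessary, at least \(M/4\) equal
\(-1\), and \eqref{eq:level} gives the stated bounds.
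\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Suppose that \(\rho=\sum_{l=1}^Mp_l\delta_{x_l}\) with \(M>C_1n\), where
\(C_1\ge48\). Apply Lemma~\ref{lem:balance} with
\(z_l=\sqrt{p_l}\,\Gamma(\rho)^{-1/2}x_l\), where the inverse is taken on the
range, with \(d=n\), \(k=1\), and \(T_1=0\). Let \(V\) be defined by the \(4n+1\)
equations stating that the weights \((1+\xi_l)p_l\) preserve \(m_0,\ldots,m_4\).
The new measure has at most \(3M/4\) atoms, and its second moment matrix is at
most \((1+305\sqrt{n/M})\Gamma(\rho)\). Repeat until at most \(C_1n\) atoms remain.
The product of these factors is at most
\(\exp(305\,C_1^{-1/2}\sum_{j\ge0}(3/4)^{j/2})\), which is below two for large
\(C_1\).
\end{proof}

\subsection{Expressing scenarios through the others}

\begin{lemma}[Column selection]\label{lem:select}
Let \(b_1,\ldots,b_M\) be vectors with \(\sum_lb_lb_l^\top\preceq9I\) and
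\(|b_l|^2\le\tau\), where \(M\ge600\) and \(0<\tau\le1/32\). Some set \(J\) of at
least \(M/600\) indices satisfies \(\sum_{l\in J}b_lb_l^\top\preceq I/4\).
\end{lemma}

\begin{proof}
Let \(W=\sum_lb_lb_l^\top\), which we may assume to be nonzero. We select indices
one at a time, write \(D\) for the sum of the selected outer products, and
maintain \(D\prec uI\) and \(\Psi(u,D)=\tr(W(uI-D)^{-1})\le M/4\). Both conditions
hold for \(D=0\) and \(u=4\tau\).

Put \(u'=u+36/M\), \(R=(u'I-D)^{-1}\), and \(\Delta=(36/M)\tr(WR^2)\), so that
\(\Psi(u',D)\le\Psi(u,D)-\Delta\). The numbers
\(b_l^\top Rb_l+b_l^\top RWRb_l/\Delta\) have sum at most \(M/4+M/4\). While fewer
than \(M/2\) indices have been selected, some unselected index therefore has a
value below one. For this index, \(D+b_lb_l^\top\prec u'I\), and by the Sherman
Morrison formula its addition increases \(\Psi(u',D)\) by
\(b_l^\top RWRb_l/(1-b_l^\top Rb_l)\le\Delta\). Both conditions are preserved.
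After \(\lceil M/600\rceil\le M/300\) steps, \(u\le4\tau+36/300<1/4\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regress}]
Put \(\theta=n/N\). When \(N/n\) is large, \(4\theta\le\tau\le1/32\) and
\(N\ge1200\). We first construct numbers \(\omega_i\in(0,1]\), at least \(N/2\) of
which equal one, and an \(N\) by \(N\) matrix \(B=(b_{il})\), such that the vectors
\(v_i=\omega_iy_i\) satisfy
\begin{equation}\label{eq:self}
  v_l=\sum_ib_{il}v_i+g_l,\qquad \sum_lg_lg_l^\top\preceq2\theta I,\qquad
  \|B\|\le3,
\end{equation}
and every row and column of \(B\) has squared norm at most \(\tau\). In case (i),
\(B\) will be strictly upper triangular.

In case (i), proceed in order. Put
\(H_l=(\theta I+\sum_{i<l}v_iv_i^\top)^{-1}\), and let \(\omega_l\) be the largest
number in \((0,1]\) for which \(t_l=v_l^\top H_lv_l\le\tau\). The matrix
determinant lemma gives
\[
  \prod_l(1+t_l)=\det\Big(I+\theta^{-1}\sum_lv_lv_l^\top\Big)\le(1+N/n)^n.
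\]
Since \(t_l=\tau\) whenever \(\omega_l<1\), and \(\log(1+\tau)\ge\tau/2\), at most
\(N/2\) indices have \(\omega_l<1\). Define \(b_{il}=v_i^\top H_lv_l\) for \(i<l\),
\(b_{il}=0\) otherwise, and \(g_l=\theta H_lv_l\). These choices satisfy the
identity in \eqref{eq:self}.

Let \(q_l\in\R^N\times\R^n\) consist of column \(l\) of \(I-B\) followed by
\(-g_l/\sqrt\theta\). It lies in the kernel of the linear map
\(\Lambda(\alpha,\beta)=\sum_i\alpha_iv_i+\sqrt\theta\,\beta\). Direct computation
gives
\[
  q_k^\top q_l=-(H_lv_l)^\top\Lambda(q_k)=0\quad(k<l),\qquad |q_l|^2=1+t_l.
\]
The matrix with columns \(q_l\) therefore has squared norm at most \(1+\tau\),
which proves the two bounds in \eqref{eq:self}. It also shows that every row and
column of \(I-B\) has squared norm at most \(1+\tau\). As the diagonal entries of
\(I-B\) equal one, the bounds on the rows and columns of \(B\) follow.

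In case (ii), put \(H=(\theta I+\sum_iv_iv_i^\top)^{-1}\) and
\(t_i=v_i^\top Hv_i\). Start with every \(\omega_i=1\), and halve \(\omega_i^2\)
whenever some \(t_i\) exceeds \(\tau\). This process stops because
\(t_i\le\omega_i^2/\theta\). Each halving increases \(H\), so it reduces the chosen
\(t_i\) by at most a factor two and does not reduce the others. At the end,
\(t_i>\tau/2\) whenever \(\omega_i<1\), and since \(\sum_it_i\le n\) there are at
most \(2n/\tau=N/2\) such indices. Define \(b_{il}=v_i^\top Hv_l\) and
\(g_l=\theta Hv_l\). Then \(0\preceq B\preceq I\), so
\((B^2)_{ll}\le b_{ll}\le\tau\), and
\(\sum_lg_lg_l^\top\preceq\theta^2H\preceq\theta I\), as required.

In both cases, apply Lemma~\ref{lem:select} to the columns of \(B\) with
\(\omega_l=1\). This gives a set \(J\) of at least \(N/1200\) indices whose columns
form a matrix of norm at most \(1/2\). Let \(B_1\) and \(B_2\) be the blocks of that
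matrix with rows inside and outside \(J\), and put \(F=(I-B_1)^{-1}\), so that
\(\|F\|\le2\). Solving the equations \eqref{eq:self} with \(l\in J\) for the
vectors \(y_l=v_l\) gives the required representation, with
\[
  A=\diag(\omega_i)_{i\notin J}\,B_2F,\qquad
  (r_l)_{l\in J}=(g_l)_{l\in J}\,F,
\]
where the vectors are arranged as columns. Hence \(\|A\|\le1\) and
\(\sum_lr_lr_l^\top\preceq8\theta I\preceq2\tau I\). The rows of \(A\) have norm at
most \(2\sqrt\tau\) because \(\|F\|\le2\). So do its columns, because
\(B_2F=B_2+(B_2F)B_1\) and \(\|B_2F\|\le1\). In case (i), \(F\) is upper triangular,
so \(a_{il}=0\) for \(i>l\).
\end{proof}

\subsection{Running time}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
We have \(n<N\), and the algorithm makes \(O(\log N)\) reductions, each involving
\(O(N)\) atoms. The proofs of Lemmas~\ref{lem:regress} and~\ref{lem:select} are
explicit, with \(O(N\log N)\) halvings in case (ii). In
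Proposition~\ref{prop:complete}, an eigenvalue computation gives \(\gamma\), and at
most two random rotations are needed on average. Lemma~\ref{lem:coarse} makes
\(O(\log N)\) calls to Lemma~\ref{lem:balance}, so only the latter needs an
argument.

In its notation, \(\delta\ge M^{-1/2}\), and every unit vector \(\zeta\) satisfies
\(\|X(\zeta)\|\le1\) and \(\|T_j\zeta\|_4\le1\). By \eqref{eq:level}, the directional
derivatives of \(\Phi\) of orders up to three are bounded by a polynomial in \(M\)
at every point within distance \(M^{-2}/2000\) of the set where \(\Phi\le5\). A
step length \(t_0\) equal to the inverse of a suitable polynomial in \(M\)
therefore has the properties used below.

Start at \((0,\delta)\) and continue while more than \(M/2\) indices are free. If
\eqref{eq:trace} fails, then \(\partial_u\Phi\le-1\), and raising \(u\) by \(t_0\)
lowers \(\Phi\) by at least \(t_0/2\). Otherwise, compute the direction \(\zeta\) of
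the claim as an eigenvector, and choose its sign so that the first derivative is
not positive. Move along \(\zeta\) by \(t_0\), or until another entry of \(\xi\)
reaches \(\pm1\). A full step lowers \(\Phi\) by at least \(10t_0^2/M\), while a
shortened step does not raise \(\Phi\) and occurs at most \(M\) times. Since
\(\Phi\ge-300\), the process stops after polynomially many steps at a point that
satisfies \eqref{eq:level} and has at least \(M/2\) entries equal to \(\pm1\).
\end{proof}

\subsection{The sign matrix}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let \(s\) be uniform on \(\{-1,1\}^k\) and put \(f_z(s)=(s^\top z)^2-1\). Expanding
the square gives \(\E[f_z^2]=\psi(z)\). Bonami's inequality states that a
polynomial \(f\) of degree two in independent signs satisfies
\(\E[f^4]\le81\E[f^2]^2\) \citep[Chapter 9]{odonnell2014}. The Paley Zygmund
inequality then gives \(\Pr(f_z^2\ge\psi(z)/2)\ge1/324\).

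Each of these events is the union of two halfspaces and a slab, so together they
form a class of Vapnik Chervonenkis dimension \(O(k)\). For a class of dimension
\(D\) and \(\ell\) independent samples, the expected largest difference between
empirical frequency and probability is at most \(C\sqrt{D/\ell}\)
\citep[Section 8.3]{vershynin2018}. If \(\ell\ge C_0k\) with \(C_0\) large, some
sample therefore gives every event a frequency of at least \(1/648\). Taking this
sample as the rows of \(U\) proves the inequality. If \(Uz=0\) for some \(z\ne0\),
its left hand side would equal one at every multiple of \(z\), while \(\psi\) is
unbounded on these multiples. Hence \(U\) has rank \(k\).
\end{proof}

\end{document}
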